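# Restoring balance without losing the majority class: sharp thresholds for informed undersampling of Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Random undersampling balances a training set by discarding most of the information in the majority class. We ask how much of this information an informed choice of examples can save. We study linear classifiers on an isotropic Gaussian mixture with Gaussian priors on the centers. The dimension $L$ and the class sizes $P<N$ first diverge proportionally, and then $N/L$ grows. We call undersampling lossless if it is asymptotically worth all $N$ majority examples in balanced accuracy, and we prove three sharp thresholds in $P/L$.

Keeping a narrow window of a linear score locks a soft-margin Support Vector Machine (SVM) onto that score above an explicit threshold, always larger than $2$. Choosing the examples inside a window wider by a constant factor lowers the threshold to exactly $1$, with a linear-time algorithm. With the likelihood-ratio score and a suitable bias, both methods are lossless above their threshold, and below it they are worth only $O(L)$ examples. Over all selection rules and all learners with linear output, lossless undersampling is possible if and only if $P/L>1/2$. Below $1/2$, the best balanced subset is worth a constant times $L(N/L)^{2P/L}$ examples, and we compute the constant.

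## 1. Introduction

When one class greatly outnumbers the other, it is common to train on the whole minority class and an equally large part of the majority class. Loffredo et al. (2024) analyzed this practice for linear SVMs with the replica method and found random undersampling to be sub-optimal. They also proposed a likelihood-informed protocol, whose undersampling step scores the majority examples and removes those at the ends of the score distribution. That protocol outperformed random sampling in their experiments, but it lies outside their theory.

This suggests a question: **can a balanced subset be worth the whole majority class, and does trimming a score distribution find one?** We answer it for isotropic Gaussian classes and linear scores. At large imbalance, the answer is governed by $\alpha^+=P/L$, the number of minority examples per dimension.

**Summary of the main results.** In Sec. 2 we express balanced accuracy as an effective majority size $\alpha_{\rm eff}$, to be compared with $\alpha^-=N/L$. A method is lossless if $\alpha_{\rm eff}\sim\alpha^-$ as $\alpha^-\to\infty$.

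In Sec. 3.1 we show that trimming to a narrow window causes a phase transition. Above an explicit threshold $\alpha_c$, the SVM copies the score used to filter its data, whether that score is good or bad.

In Sec. 3.2 we allow any choice of examples inside a window wider by a constant factor. The threshold becomes $1$.

In Sec. 3.3 we optimize over all selection rules and all learners with linear output. The threshold becomes $1/2$.

The table collects the results. Its first two rows use the likelihood-ratio score, and the bias is set as in Secs. 2 and 3.

| Selection | Learner | Threshold in $\alpha^+$ | $\alpha_{\rm eff}$ below | $\alpha_{\rm eff}$ above |
|---|---|---|---|---|
| score window | SVM | $\alpha_c>2$ | $O(1)$ | $\sim\alpha^-$ |
| best subset of a window | SVM | $1$ | $O(1)$ | $\sim\alpha^-$ |
| best subset | best | $1/2$ | $\asymp(\alpha^-)^{2\alpha^+}$ | $\sim\alpha^-$ |

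**Related works.** Takahashi (2024) showed with replicas that random undersampling gains almost nothing from extra majority data, whereas an ensemble over many subsets does. We use a single subset. The optimality of the difference of class means in isotropic mixtures is known (see Mignacco et al., 2020), and Proposition 2.1 is a version of it.

Score-based pruning was studied in high dimension by Sorscher et al. (2022) and Kolossov et al. (2023). The former observed that aggressive pruning ties a student to its probe. Cui et al. (2019) computed the performance of the best subset for a teacher–student perceptron under a replica-symmetric ansatz. Here only one of two overlapping classes is filtered, and we rigorously locate the finite sample ratio at which the score is copied.

The closest work on optimal subsets is that of Ma et al. (2018), extended by Barak-Pelleg and Berend (2026). There, a teacher who knows a scalar mean picks $k$ of $n$ samples whose average has error roughly $n^{-k}$ for fixed $k$. Related small-ball scalings appear in Gamarnik and Zadik (2017) and Turner et al. (2020), and our Lemma C.1 follows this second-moment tradition. Our selector does not know the true parameters, and our converse holds for every learner with linear output.

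Steering an SVM with points on its margin is familiar from machine teaching (Liu and Zhu, 2016). For separable data, $L+1$ selected points suffice for the max-margin classifier, and Hanneke et al. (2025) proved that fewer fail in the worst case for every continuous proper learner. Our threshold $1$ is an average-case counterpart for the soft-margin SVM, in which every minority example must be kept.

## 2. Theoretical setting

The training set has $P=\alpha^+L$ positive and $N=\alpha^-L$ negative examples, with $P<N$. They are independent given $\mathbf M$ and $\boldsymbol\delta$, with laws

$$\mathbf s_\pm\sim\mathcal N\Big(\mathbf M\pm\frac{\boldsymbol\delta}{2\sqrt L},\,I_L\Big).$$

This is the scaling of Loffredo et al., with Gaussian inputs and identity covariance. The unknown vectors $\mathbf M\sim\mathcal N(0,I_L)$ and $\boldsymbol\delta\sim\mathcal N(0,u^2I_L)$ are independent, and $u>0$ is known. We ignore integer rounding.

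A *selection rule* sees the training set and chooses a set $S$ of majority indices. A *learner* receives all minority examples and the pairs $(j,\mathbf s_j)_{j\in S}$. It returns a classifier $\operatorname{sgn}(\mathbf w\cdot\mathbf s-b)$. The two may share independent randomness. Undersampling restores balance when $|S|=P$.

Our main learner is the soft-margin SVM with any fixed $\lambda>0$. It minimizes

$$F(\mathbf w,b)=\frac\lambda2|\mathbf w|^2+\frac1P\sum_{(\mathbf s,y)\text{ kept}}\big(1-y(\mathbf w\cdot\mathbf s-b)\big)_+ .\tag{1}$$

Statements about the SVM apply to every minimizer.

**Conventions.** All parameters except $\alpha^-$ and $L$ are fixed. A statement holds *at large imbalance* if, for each sufficiently large $\alpha^-$, its probability tends to one as $L\to\infty$. The symbols $O,o,\sim,\asymp$ refer to $\alpha^-\to\infty$, unless $L$ appears explicitly. The symbol $o_{\mathbb P}$ refers to $L\to\infty$. Constants $c,C>0$ depend on neither $\alpha^-$ nor $L$. Finally, $g$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

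### 2.1. Performance metrics

Let $\mathbf m_\pm$ be the class means of the full training set, and put

$$\mathbf v=\mathbf m_+-\mathbf m_-,\qquad V=u^2+\frac1{\alpha^+}+\frac1{\alpha^-},\qquad U=\frac{u^2}2+\frac1{\alpha^+},\qquad \hat{\mathbf M}=\mathbf m_+-\frac UV\mathbf v.$$

The balanced accuracy BA is the average of the two class-wise test accuracies.

**Proposition 2.1.** *Let $\mathbf w\ne0$ and $b$ be any functions of the training set and of independent randomness. Let $\theta$ be the angle between $\mathbf w$ and $\mathbf v$, and let $\beta=(\mathbf w\cdot\hat{\mathbf M}-b)/|\mathbf w|$. Then $|\mathbf v|^2=V+o_{\mathbb P}(1)$ and*

$$\mathrm{BA}=\frac12\sum_\pm\Phi\Big(\frac{u^2\cos\theta}{2\sqrt V}\pm\beta\Big)+o_{\mathbb P}(1).\tag{2}$$

The proof is in Appendix A. The best accuracy available from the full data is therefore $\mathcal B(\alpha^-)$, where

$$\mathcal B(x)=\Phi\Big(\frac{u^2}{2\sqrt{u^2+1/\alpha^++1/x}}\Big).$$

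Define the *effective majority size* by $\mathrm{BA}=\mathcal B(\alpha_{\rm eff})$, using the values $0$ and $\infty$ outside the range of $\mathcal B$. Define the *cost of undersampling* by

$$D=\frac1{\alpha_{\rm eff}}-\frac1{\alpha^-}.$$

A method is *lossless* if $\alpha_{\rm eff}\sim\alpha^-$, that is, if $D=o(1/\alpha^-)$. Its accuracy gap to $\mathcal B(\infty)$ is then asymptotically that of the best full-data classifier. Random undersampling gives at best $\alpha_{\rm eff}=\alpha^+$.

Equation (2) has two consequences. For fixed $\theta_0<\pi/2$,

$$\theta\ge\theta_0\ \Longrightarrow\ D\ge V\tan^2\theta_0-o_{\mathbb P}(1).\tag{3}$$

For small $\theta$ and $\beta$,

$$D=V\tan^2\theta+O(\beta^2)+o_{\mathbb P}(1).\tag{4}$$

The *plug-in bias* $b=\mathbf w\cdot\mathbf m_+-|\mathbf w|U/\sqrt V$ uses no discarded example and gives $\beta=O(\theta^2)+o_{\mathbb P}(1)$.

## 3. Theoretical results on informed undersampling

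### 3.1. Trimming the score distribution: a locking transition

Let $\mathbf f$ be a unit vector computed from $\mathbf m_\pm$ and independent randomness, and let $\Pi$ project onto $\mathbf f^\perp$. We assume that $|\Pi\mathbf v|=\psi+o(1)$ at large imbalance, for a constant $\psi\ge0$. Thus $\psi$ measures the class separation that $\mathbf f$ misses. The log-likelihood ratio of the two fitted Gaussians corresponds to $\mathbf f=\mathbf v/|\mathbf v|$, for which $\psi=0$.

Fix $d>0$ and define the score

$$x(\mathbf s)=\mathbf f\cdot(\mathbf s-\mathbf m_+)+d .$$

The *window rule* keeps the $P$ majority examples with the smallest $|x|$. It removes both tails of the score distribution and leaves a thin slab at distance $d$ from the minority mean.

Put $X=d+g$, and define $\gamma_*>0$ and $p\in(0,1)$ by

$$\lambda\gamma_*=\mathbb E\big[X\,\mathbf 1\{\gamma_*X<2\}\big],\qquad p=\mathbb P(\gamma_*X<2).\tag{5}$$

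The root is unique, because $\gamma\mapsto\lambda\gamma-\mathbb E[X\mathbf 1\{\gamma X<2\}]$ starts at $-d$ and has slope at least $\lambda$. The number $p$ will be the fraction of minority examples that violate the margin. Set

$$\alpha_c(p,\psi)=\inf_h\ \frac{p+\operatorname{Var}h(g)}{\mathbb E[g\,h(g)]^2-p^2\psi^2}.\tag{6}$$

The infimum runs over measurable $h:\mathbb R\to[0,1]$ with $\mathbb Eh(g)=p$ and $\mathbb E[g\,h(g)]>p\psi$. It is $\infty$ if there is no such $h$.

Call the SVM *locked* if $\angle(\mathbf w,\mathbf f)=O(1/\alpha^-)$, and *unlocked* if this angle is at least a positive constant.

**Theorem 3.1.** *Train the SVM on the output of the window rule. At large imbalance:*

*(i) if $\alpha^+>\alpha_c(p,\psi)$, it is locked;*

*(ii) if $\alpha^+<\alpha_c(p,\psi)$, it is unlocked.*

The proof is in Appendix B. In the locked phase the whole window sits at the margin, where the hinge loss has a corner. Tilting $\mathbf w$ then costs linearly on the majority class. Equation (6) gives the point at which this cost exceeds the gain on the minority class in every direction.

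Since $\mathbb E[gh]^2\le\operatorname{Var}h\le p(1-p)$, we always have

$$\alpha_c\ge1+\frac1{1-p}>2.$$

At given $\mathbb Eh$ and $\mathbb E[gh]$, the variance is minimized by a clipped affine function. This gives, for example,

$$\alpha_c(\tfrac12,0)=\min_{x>0}\frac{2x^2+\mathbb E\min(g^2,x^2)}{(2\Phi(x)-1)^2}\approx4.60 .$$

Locking does not need a good score. The threshold is finite whenever $p\psi<\varphi(\Phi^{-1}(p))$, the right side being the largest possible $\mathbb E[gh]$. For instance, a uniformly random $\mathbf f$ has $\psi^2=u^2+1/\alpha^+$. If $\alpha^+$ exceeds the corresponding threshold, (2) gives $\mathrm{BA}=1/2+O(1/\alpha^-)$, although the SVM was trained on balanced and correctly labeled data.

### 3.2. Selecting inside a window

For a fixed integer $B\ge1$, the *$B$-window* consists of the $BP$ majority examples with the smallest $|x|$.

**Theorem 3.2.** *Fix $\lambda$, $d$ and a score as in Sec. 3.1. At large imbalance:*

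*(i) if $\alpha^+>1$, then for a large enough constant $B$, a randomized algorithm with $O(NL)$ arithmetic operations selects $P$ examples from the $B$-window on which the SVM is locked;*

*(ii) if $\alpha^+<1$, then for every fixed $B$, the SVM is unlocked simultaneously for all choices of $P$ examples from the $B$-window.*

The algorithm first keeps somewhat more than $L$ points of the window, which resist tilting in all directions. It chooses the rest greedily, to cancel the force exerted by the minority class.

For the likelihood-ratio score, both transitions are all-or-nothing.

**Corollary 3.3.** *Let $\mathbf f=\mathbf v/|\mathbf v|$.*

*(a) In case (i) of Theorems 3.1 and 3.2, the SVM weights with the plug-in bias give $D=O((\alpha^-)^{-2})$.*

*(b) For every $\lambda$, there is a $d>0$ with $d-1/\gamma_*=U/\sqrt{u^2+1/\alpha^+}$. If case (i) holds for such a $d$, the SVM with its own bias gives $D=O((\alpha^-)^{-4/3})$.*

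*(c) In case (ii), $\alpha_{\rm eff}=O(1)$ for every bias computed from the data.*

In particular, when $\alpha^+>1$, an unmodified SVM with any fixed regularization becomes lossless after linear-time undersampling.

### 3.3. The limit of all undersampling strategies

We now let an arbitrary rule keep $K=aL$ majority examples, with $0<a<\alpha^-$. Full undersampling is the case $a=\alpha^+$. The mixed strategies of Loffredo et al. have $a>\alpha^+$, and the learner may oversample the kept data in any way. Put

$$R=\lim_{L\to\infty}\frac1L\log\binom NK,\qquad \tau^2=\frac1a-\frac1{\alpha^-}.$$

Let $t\in(0,1)$ solve $1/t-t=\sqrt V/\tau$, and set

$$D_0=\tau^2e^{-1-2R},\qquad D_*=(1-t^2)^2e^{t^2}D_0 .$$

Write $\mathbf m_S$ for the mean of the kept majority examples.

**Theorem 3.4.**

*(i) For all values of the parameters, every selection rule and every learner satisfy $D\ge D_*-o_{\mathbb P}(1)$.*

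*(ii) Consider the learner $\mathbf w=\mathbf m_+-\mathbf m_S$ with the plug-in bias. At large imbalance, some selection rule gives $D\le(1+o(1))D_0$. If $a<1/2$, some rule gives $D\le(1+o(1))D_*$.*

*(iii) Lossless undersampling is therefore possible if and only if $a>1/2$. For $a<1/2$, the optimum is*

$$\alpha_{\rm eff}\sim\frac{a\,e^{1-t^2}}{(1-t^2)^2}\Big(\frac{e\,\alpha^-}{a}\Big)^{2a}.$$

The proof is in Appendix C. The rules in (ii) search over all subsets.

The direction in (ii) is that of the spherical perceptron of Loffredo et al. at large margin, with the two classes weighted equally. Indeed, once every example violates the margin, the hinge loss is affine in $\mathbf w\cdot(\mathbf m_+-\mathbf m_S)$.

Part (i) also covers learners designed to decode a message from the choice of $S$. Below the threshold, such a scheme cannot improve even the leading constant.

## 4. Discussion and perspectives

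Random undersampling cannot benefit from a growing majority class. In our model, this limitation disappears with informed selection once there is more than half a minority example per dimension.

The locking transition also describes what a narrow score filter does. Above $\alpha_c$, the SVM inherits the direction of the score, including its errors. Any gain in that phase comes from the model that produced the score.

Our results concern Gaussian inputs with identity covariance, and the window results concern linear scores. They do not cover categorical data or the nonlinear score of a Restricted Boltzmann Machine. Gaussian universality would need a separate proof, since selection exploits atypical subsets. We also leave open the boundary cases of Theorems 3.1 and 3.2, and whether efficient selection can make the SVM lossless for $1/2<\alpha^+\le1$.

## Appendix A. Details on the balanced accuracy

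We prove Proposition 2.1. We have $\mathbf v\sim\mathcal N(0,VI/L)$, so $|\mathbf v|^2\to V$. The data consist of $\mathbf v$, $\mathbf m_+$ and the residuals around the class means. The residuals are independent of $(\mathbf M,\boldsymbol\delta,\mathbf m_\pm)$.

Let $\mathbf E$ be either $\boldsymbol\delta/\sqrt L-(u^2/V)\mathbf v$ or $\hat{\mathbf M}-\mathbf M$. In both cases $\mathbf E$ is Gaussian and independent of $\mathbf v$. Per coordinate, its variance and its covariance with $\mathbf m_+$ are $O(1/L)$, while the variance of $\mathbf m_+$ given $\mathbf v$ is at least $1$.

Given the data, $\mathbf E$ therefore has a mean of norm $O_{\mathbb P}(L^{-1/2})$ and covariance $O(1/L)I$. Hence $\mathbf w\cdot\mathbf E=o_{\mathbb P}(1)$ for every data-dependent unit vector $\mathbf w$. Substituting in

$$\mathrm{BA}=\frac12\sum_\pm\Phi\Big(\frac{\mathbf w\cdot\boldsymbol\delta}{2\sqrt L}\pm(\mathbf w\cdot\mathbf M-b)\Big)$$

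gives (2). ∎

## Appendix B. Details on the locking transitions

### B.1. Coordinates

Condition on $\mathbf m_\pm$ and $\mathbf f$, and put $\mathbf z(\mathbf s)=\Pi(\mathbf s-\mathbf m_-)$. We index minority examples by $i$ and majority examples by $j$. The scores are independent of the vectors $\mathbf z$.

Up to a vanishing common shift in each class, the scores are independent normals of unit variance. Their means are $d$ for the minority class and $d-\mathbf f\cdot\mathbf v=O(1)$ for the majority class. For fixed $B$, the following hold with probability tending to one.

1. The empirical averages of $\mathbf 1\{x_i<y\}$ and $x_i\mathbf 1\{x_i<y\}$ are within $o_{\mathbb P}(1)$ of their expectations under $X$, uniformly in $y$.
2. In the $B$-window, $|x_j|\le\omega:=C/\alpha^-$.
3. For all $\mathbf n$, we have $P^{-1}\sum(\mathbf n\cdot\mathbf z)^2\le C|\mathbf n|^2$, where the sum covers the minority class and the $B$-window.

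The first two follow from the uniform law of large numbers. The third is the usual operator-norm bound for Gaussian matrices. Since $\omega$ is fixed as $L\to\infty$, we absorb $o_{\mathbb P}(1)$ errors into $O(\omega)$.

Define

$$\mathcal A=\{i:\gamma_*x_i<2\},\qquad p_L=|\mathcal A|/P\to p,\qquad \mathbf T=\frac1P\sum_{i\in\mathcal A}\mathbf z_i .$$

Given the scores, $\mathbf T$ is independent of the majority vectors, and

$$\mathbf T\sim\mathcal N\Big(p_L\Pi\mathbf v,\ \frac{p_L(1-p_L)}P\,\Pi\Big).\tag{7}$$

Draw an independent $\boldsymbol\eta\sim\mathcal N(0,\Pi/N)$. Then the vectors $\boldsymbol\zeta_j=\mathbf z_j+\boldsymbol\eta$ are exactly independent standard Gaussians in $\mathbf f^\perp$, and $|\boldsymbol\eta|=O((\alpha^-)^{-1/2})$.

Write $\mathbf w=\gamma\mathbf f+\mathbf n$ with $\mathbf n\perp\mathbf f$. Define $\sigma$ by the identity $\mathbf w\cdot\mathbf s-b=\gamma x+\mathbf n\cdot\mathbf z-1-\sigma$. Then (1) becomes

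$$F(\gamma,\mathbf n,\sigma)=\frac\lambda2(\gamma^2+|\mathbf n|^2)+\frac1P\sum_i(2+\sigma-\gamma x_i-\mathbf n\cdot\mathbf z_i)_++\frac1P\sum_{j\in S}(\gamma x_j+\mathbf n\cdot\mathbf z_j-\sigma)_+ .$$

The first-order cost of tilting, and its minimum over unit tilts, are

$$G(\mathbf n,\sigma)=p_L\sigma-\mathbf n\cdot\mathbf T+\frac1P\sum_{j\in S}(\mathbf n\cdot\mathbf z_j-\sigma)_+,\qquad \Gamma_S=\min_{|\mathbf n|=1}\min_\sigma G(\mathbf n,\sigma).$$

### B.2. The sign of the tilting cost decides the phase

**Lemma B.1.** *Fix $B$ and $c_0>0$. At large imbalance, the following hold simultaneously for all $P$-subsets $S$ of the $B$-window and all minimizers of $F$.*

*(a) If $\Gamma_S\ge c_0$, then $|\mathbf n|+|\sigma|\le C\omega$ and $|\gamma-\gamma_*|\le C\omega^{2/3}$. The SVM is locked.*

*(b) If $\Gamma_S\le-c_0$, then $|\mathbf n|/|\mathbf w|\ge c$. The SVM is unlocked.*

*Proof.* Comparison with $\mathbf w=0$, $b=0$ shows that minimizers have $|\mathbf w|\le2/\sqrt\lambda$.

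Let $F_*=F(\gamma_*,0,0)$. Bound each minority hinge from below by its argument if $i\in\mathcal A$, and by zero otherwise. By (5), $P^{-1}\sum_{\mathcal A}x_i\to\lambda\gamma_*$. For $|\mathbf w|\le2/\sqrt\lambda$ this gives

$$F\ge F_*+\frac\lambda2(\gamma-\gamma_*)^2+G(\mathbf n,\sigma)-C\omega .\tag{8}$$

Also $G(0,\sigma)\ge\min(p_L,1-p_L)|\sigma|$, so property 3 gives

$$G(\mathbf n,\sigma)\ge c|\sigma|-C|\mathbf n| .\tag{9}$$

(a) By homogeneity, $G\ge c_0|\mathbf n|$. Combining this with (9) gives $G\ge c(|\mathbf n|+|\sigma|)$. By (8), a minimizer satisfies

$$|\mathbf n|+|\sigma|+(\gamma-\gamma_*)^2\le C\omega.$$

In particular $\gamma\ge\gamma_*/2$.

To sharpen the bound on $\gamma$, put $r_i=\sigma-\mathbf n\cdot\mathbf z_i$, so that $P^{-1}\sum r_i^2\le C\omega^2$. Optimality in $\gamma$ reads

$$\lambda\gamma=\frac1P\sum_ih_ix_i+O(\omega),$$

where $h_i\in[0,1]$ are hinge subgradients. We have $h_i=\mathbf 1\{\gamma x_i<2\}$ unless $|\gamma x_i-2|\le|r_i|$.

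Exceptional indices with $|r_i|\le\omega^{2/3}$ have bounded $x_i$, and they form a fraction $O(\omega^{2/3})$ by property 1. The other exceptional indices satisfy $|x_i|\le C(1+|r_i|)\le Cr_i^2\omega^{-4/3}$, so they also contribute $O(\omega^{2/3})$. Therefore

$$\lambda\gamma-\mathbb E[X\mathbf 1\{\gamma X<2\}]=O(\omega^{2/3}).$$

The left side vanishes at $\gamma_*$ and has slope at least $\lambda$, which proves (a).

(b) Take $|\mathbf n_0|=1$ and $\sigma_0$ with $G(\mathbf n_0,\sigma_0)\le-c_0$. By (9), $|\sigma_0|\le C$. Put $r_i=\sigma_0-\mathbf n_0\cdot\mathbf z_i$, so that $P^{-1}\sum r_i^2\le C$. For fixed $\varepsilon\in(0,1)$,

$$F(\gamma_*,\varepsilon\mathbf n_0,\varepsilon\sigma_0)-F_*\le\frac{\lambda\varepsilon^2}2-c_0\varepsilon+\frac\varepsilon P\sum_i|r_i|\,\mathbf 1\{|2-\gamma_*x_i|\le\varepsilon|r_i|\}+C\omega .$$

The indicator requires $|2-\gamma_*x_i|\le\varepsilon^{2/3}$ or $|r_i|>\varepsilon^{-1/3}$. This happens for a fraction $O(\varepsilon^{2/3})$ of the indices. By Cauchy–Schwarz, the third term is $O(\varepsilon^{4/3})$.

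A small fixed $\varepsilon$ thus gives $\min F\le F_*-c$ once $\omega$ is small. Equations (8) and (9) then force $|\mathbf n|\ge c$ at a minimizer, and $|\mathbf w|$ is bounded. ∎

### B.3. A Gaussian min–max computation

We use the Gaussian min–max theorem (Thrampoulidis et al., 2015). Let $W$, $\mathbf g$ and $\mathbf g'$ have independent standard normal entries, and let $J$ be continuous. Over compact sets, define

$$\Psi_1=\min_{\mathbf n}\max_{\mathbf h}\{\mathbf n\cdot W\mathbf h+J(\mathbf n,\mathbf h)\},$$

$$\Psi_2=\min_{\mathbf n}\max_{\mathbf h}\{|\mathbf n|\,\mathbf g\cdot\mathbf h+|\mathbf h|\,\mathbf g'\cdot\mathbf n+J(\mathbf n,\mathbf h)\}.$$

Then $\mathbb P(\Psi_1<x)\le2\mathbb P(\Psi_2\le x)$. If the sets are convex and $J$ is convex–concave, then also $\mathbb P(\Psi_1>x)\le2\mathbb P(\Psi_2\ge x)$.

**Lemma B.2.** *Let $I$ be a compact interval with $p$ in its interior. Suppose $p_L\to p$, $k/L\to\alpha>0$, $0\le s_L\to s$, and $\mathbf y$ is deterministic with $|\mathbf y|\to y_0$. For independent standard Gaussians $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_k\in\mathbb R^{L-1}$, put*

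$$\Psi=\min_{|\mathbf n|=1}\ \max_{\mathbf h\in I^k,\ \sum h_j=kp_L}\mathbf n\cdot\Big(\frac1k\sum_{j=1}^kh_j\boldsymbol\zeta_j-\sqrt{\frac{s_L}k}\,\boldsymbol\zeta_0-\mathbf y\Big),$$

$$\Gamma=\sup_{h:\mathbb R\to I,\ \mathbb Eh=p}\Big\{\mathbb E[gh]-\sqrt{(\mathbb Eh^2+s)/\alpha+y_0^2}\Big\}.$$

*Then $\Psi\ge\Gamma-o_{\mathbb P}(1)$. If $\Gamma<0$, then also $\Psi\le\Gamma+o_{\mathbb P}(1)$.*

*Proof.* With $\tilde{\mathbf h}=(\mathbf h,-\sqrt{ks_L})$, the auxiliary objective is

$$\frac1k\big(|\mathbf n|\,\mathbf g\cdot\tilde{\mathbf h}+|\tilde{\mathbf h}|\,\mathbf g'\cdot\mathbf n\big)-\mathbf n\cdot\mathbf y .$$

Here $|\mathbf g'|^2/k\to1/\alpha$ and $\mathbf g'\cdot\mathbf y/\sqrt k\to0$. The last coordinate of $\mathbf g$ contributes $o_{\mathbb P}(1)$.

For any continuous nondecreasing $\chi$, we have in probability

$$\max_{\mathbf h}\Big\{\frac1k\sum g_jh_j-\chi\Big(\frac{|\mathbf h|^2}k\Big)\Big\}\to\sup_h\{\mathbb E[gh]-\chi(\mathbb Eh^2)\}.\tag{10}$$

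To see this, represent the normal law and the empirical law of the $g_j$ by their quantile functions on $[0,1]$. Their $L^2$ distance tends to zero. A vector $\mathbf h$ gives a step function. Conversely, averaging a function over the $k$ cells gives a vector without increasing the second moment. The mean is corrected by mixing with an endpoint of $I$, with vanishing weight.

For the lower bound, use $\min\max\ge\max\min$ in the auxiliary problem. Minimizing over $\mathbf n$ produces the term $-\big||\tilde{\mathbf h}|\mathbf g'/k-\mathbf y\big|$, and (10) gives the limit $\Gamma$.

For the upper bound, consider

$$\mathbb E[gh]-c_1\sqrt{(\mathbb Eh^2+s)/\alpha}-c_2y_0$$

for $(c_1,c_2)$ in the nonnegative quarter of the unit disc. It is concave in $h$, and affine and nonincreasing in $(c_1,c_2)$. By the minimax theorem, its supremum over $h$ equals $\Gamma$ at some point with $c_1^2+c_2^2=1$. If $y_0=0$, take $(1,0)$.

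In the auxiliary problem, choose the unit vector along $-c_1\mathbf g'/|\mathbf g'|+c_2\mathbf y/|\mathbf y|$. By (10), the value is at most $\Gamma+o_{\mathbb P}(1)$. Apply the convex half of the min–max theorem on the ball $|\mathbf n|\le1$. By homogeneity, a negative minimum on the ball is attained on the sphere. ∎

### B.4. Proof of Theorem 3.1

Linear programming duality gives

$$\min_\sigma G(\mathbf n,\sigma)=\max_{\mathbf h\in[0,1]^S,\ \sum h_j=Pp_L}\mathbf n\cdot\Big(\frac1P\sum_{j\in S}h_j\mathbf z_j-\mathbf T\Big).$$

Condition on the scores, which determine $S$. Replace $\mathbf z_j$ by $\boldsymbol\zeta_j$, and replace the mean in (7) by a vector of norm $p\psi$. This changes $\Gamma_S$ by $o(1)$.

Apply Lemma B.2 with $I=[0,1]$, $\alpha=\alpha^+$, $s=p(1-p)$ and $y_0=p\psi$. Since $\mathbb Eh^2+s=p+\operatorname{Var}h$, we have $\Gamma>0$ exactly when $\alpha^+>\alpha_c$.

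If $\alpha^+<\alpha_c$, choose $\alpha'$ strictly between them. The value of $\Gamma$ at $\alpha'$ is nonpositive. Lowering $\alpha'$ to $\alpha^+$ increases the square root by a positive amount, uniformly in $h$. Hence $\Gamma<0$.

In both cases $\Gamma$ does not depend on $\alpha^-$, and Lemma B.1 concludes the proof. ∎

### B.5. Proof of Theorem 3.2

**(i)** Let $P_1=(1+\alpha^+)L/2$ and $P_2=P-P_1$. List the $B$-window in its original order and keep the first $P_1$ examples. Form $P_2$ disjoint batches of size $B$ from the next ones. Initialize

$$\boldsymbol\rho_0=\frac P{p_L}\mathbf T-\sum_{\text{first }P_1}\boldsymbol\zeta_j .$$

From batch $l$, keep the example that maximizes $\boldsymbol\zeta_j\cdot\boldsymbol\rho_{l-1}$, and set $\boldsymbol\rho_l=\boldsymbol\rho_{l-1}-\boldsymbol\zeta_j$. This greedy step is adapted from herding (Welling, 2009) and sparse regression encoders (Venkataramanan et al., 2014). The total cost is $O(NL)$.

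The inequality $y_+\ge p_Ly+\min(p_L,1-p_L)|y|$ gives, for $|\mathbf n|=1$,

$$G(\mathbf n,\sigma)\ge\frac{\min(p_L,1-p_L)}P\sum_{\text{first }P_1}|\mathbf n\cdot\mathbf z_j-\sigma|-\frac{|\boldsymbol\rho_{P_2}|}P-|\boldsymbol\eta| .\tag{11}$$

*The first term.* After minimization over $\sigma$, the sum equals the maximum of $\sum h_j\,\mathbf n\cdot\boldsymbol\zeta_j$ over $h_j\in[-1,1]$ with zero sum. Apply Lemma B.2 with $I=[-1,1]$, zero mean, $s=y_0=0$ and $\alpha=P_1/L>1$. If $h$ is $g/x$ clipped to $I$, then

$$x\big(\mathbb E[gh]-\sqrt{\mathbb Eh^2/\alpha}\big)\to1-\alpha^{-1/2}>0\qquad(x\to\infty).$$

So the first term of (11) is at least a constant $c_1>0$ that does not depend on $B$.

*The residual.* Put $r_l=|\boldsymbol\rho_l|$. By (7), $r_0\le C_1L$ with high probability, where $C_1$ does not depend on $B$. Since each batch is fresh,

$$r_l^2=(r_{l-1}-\xi_l)^2+\chi_l,$$

where the $\xi_l$ are independent maxima of $B$ standard normals and $\chi_l\sim\chi^2_{L-2}$.

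Fix $\varepsilon=c_1\alpha^+/8$. Choose $B$ so large that $\mu=\mathbb E\xi_l$ satisfies $(\mu-2/\varepsilon)P_2>2C_1L$. With high probability, all $\chi_l\le2L$ and all $|\xi_l|\le\log L$. By the strong law of large numbers, the sums of $\xi_l-\mu$ over intervals are uniformly $o_{\mathbb P}(L)$.

If $r_{l-1}\ge\varepsilon L$, then $r_l\le r_{l-1}-\xi_l+2/\varepsilon$. Otherwise $r_l\le\varepsilon L+O(\sqrt L)$. The first inequality forces the residual below $\varepsilon L$ at some step. Starting from the last such step, the two inequalities give $r_{P_2}\le2\varepsilon L$.

Now (11) gives $\Gamma_S\ge c_1/2$ at large imbalance, and Lemma B.1(a) applies.

**(ii)** Fix a $P$-subset $S$ of the $B$-window. Inside $\mathbf f^\perp$, the orthogonal complement of $\operatorname{span}\{\mathbf z_j:j\in S\}$ has dimension $k\ge(1-\alpha^+)L-1$. It is independent of $\mathbf T$.

By (7), the projection of $\mathbf T$ on this complement has density at most $(CL)^{k/2}$. Its norm is therefore at most $\varepsilon$ with probability at most $(C\varepsilon)^k$. There are at most $2^{BP}$ subsets. So for a small fixed $\varepsilon$, all these projections have norm greater than $\varepsilon$ with high probability.

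Let $\mathbf n_0$ be the unit vector along the projection. Then $G(\mathbf n_0,0)\le-\varepsilon$, and Lemma B.1(b) applies. ∎

### B.6. Proof of Corollary 3.3

Here $\angle(\mathbf w,\mathbf f)=\theta$, so (a) follows from (4) and (c) follows from (3).

For (b), note that $\gamma_*$ is continuous in $d$. Equation (5) gives $\lambda\gamma_*\le d$, so $d-1/\gamma_*\to-\infty$ as $d\downarrow0$. For large $d$, the function defining $\gamma_*$ equals $2\lambda/d-d/2+\varphi(0)<0$ at $\gamma=2/d$. Hence $d-1/\gamma_*>d/2$. The required $d$ exists by continuity.

For this $d$, we have $\mathbf z(\hat{\mathbf M})=0$ and $x(\hat{\mathbf M})=1/\gamma_*+O(\omega)$. Lemma B.1(a) gives

$$|\mathbf w|\beta=\gamma/\gamma_*-1-\sigma+O(\omega)=O(\omega^{2/3}),$$

and (4) gives $D=O(\omega^{4/3})$. ∎

## Appendix C. Details on optimal undersampling

The definition of $t$ gives $t\sqrt V=\tau(1-t^2)$. Hence

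$$D_*=Vt^2e^{t^2-1-2R}.\tag{12}$$

For fixed $S$, put $\mathbf Y_S=(\mathbf m_--\mathbf m_S)/\tau\sim\mathcal N(0,I/L)$. The family $(\mathbf Y_S)$ is independent of $\mathbf m_\pm$, and $\mathbf m_+-\mathbf m_S=\mathbf v+\tau\mathbf Y_S$.

### C.1. Proof of Theorem 3.4(i)

Condition on the auxiliary randomness. For each fixed $S$, let $\mathbf w_S$ be the learner's output. An output $\mathbf w_S=0$ has $\mathrm{BA}=1/2$ and can be ignored.

*Reduction to one learner.* Given the kept data, $\mathbf v$ is an isotropic Gaussian with some mean $\hat{\mathbf v}$. Only $\mathbf v+\tau\mathbf Y_S$ and $\mathbf m_+$ are informative about it. Conditioning on the first leaves variance $V\tau^2/((V+\tau^2)L)$ per coordinate. Conditioning on the second changes this by $O(L^{-2})$, as in Appendix A.

Regressing $\hat{\mathbf v}$ on $\mathbf v$ therefore shows that $\hat{\mathbf v}$ is a positive multiple of $\mathbf v+\tau_L\mathbf g/\sqrt L$. Here $\tau_L\to\tau$, and $\mathbf g$ is standard Gaussian and independent of $\mathbf v$.

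On each sphere centered at the origin, the conditional density of $\mathbf v$ decreases with the angle to $\hat{\mathbf v}$. Among caps of a given angular radius, the one centered on $\hat{\mathbf v}$ thus has the largest mass. For $\theta_0<\pi/2$ and $\nu>\sqrt V$, it follows that

$$\mathbb P\big(\angle(\mathbf w_S,\mathbf v)\le\theta_0,\ |\mathbf v|\le\nu\big)\le\mathbb P\big(\angle(\hat{\mathbf v},\mathbf v)\le\theta_0,\ |\mathbf v|\le\nu\big).$$

*Small-ball bound.* Decompose $\mathbf g$ into $g_1$ along $\mathbf v$ and $\mathbf g_\perp\in\mathbb R^n$, where $n=L-1$. The last event implies

$$|\mathbf g_\perp|\le\tan\theta_0\,\big(\sqrt L\,\nu/\tau_L+g_1\big).$$

Use the Chernoff bound $\mathbb P(|\mathbf g_\perp|\le x\sqrt n)\le(\sqrt e\,x)^n$ and the inequality $y_+\le t^{-1}e^{ty-1}$. Averaging over $g_1$ bounds the probability by

$$\exp\Big\{L\Big[\log\frac{\tan\theta_0}t-\frac12+\frac{t\nu}\tau+\frac{t^2}2\Big]+o(L)\Big\}.$$

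As $\nu\downarrow\sqrt V$, the bracket tends to $\log(\tan\theta_0/t)+(1-t^2)/2$. By (12), this is less than $-R$ whenever $V\tan^2\theta_0<D_*$.

A union bound over all $\binom NK$ subsets shows that, with high probability, no output lies within angle $\theta_0$ of $\mathbf v$. Equation (3) finishes the proof. ∎

### C.2. Subset means near a target

**Lemma C.1.** *Fix $a,\eta>0$ and a unit vector $\mathbf f$. Let $t_0\in[0,1]$, possibly depending on $\alpha^-$, and assume that $t_0=0$ or $a<1/2$. Put $\varepsilon=(1+\eta)e^{t_0^2-1-2R}$. At large imbalance,*

$$\min_{|S|=K}|\mathbf Y_S-t_0\mathbf f|^2\le(1+o(1))\,\varepsilon .$$

*Proof.* Write $m=\alpha^-/a$. Then $R=a\log(em)+o(1)$, so $\varepsilon\asymp m^{-2a}$. We may assume $m\ge3$ and $\varepsilon\le1/8$.

Call $S$ good if $|\mathbf Y_S-t_0\mathbf f|^2\le\varepsilon$. Let $\pi_1$ be the probability of this event, let $Z$ count the good sets, and put $A=(t_0+\sqrt\varepsilon)^2$.

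*First moment.* Multiplying the volume of the ball by the minimum of the Gaussian density on it gives

$$\liminf_L\frac1L\log\mathbb EZ\ge R+\frac12\log(e\varepsilon)-\frac A2=\frac12\log(1+\eta)-o(1).$$

Thus $\mathbb EZ\ge1$.

For the second moment, suppose $|S\cap S'|=xK$. Then $\mathbf Y_S$ and $\mathbf Y_{S'}$ have correlation $q=(x-1/m)/(1-1/m)$. The vectors $\mathbf Y_\pm=(\mathbf Y_S\pm\mathbf Y_{S'})/2$ are independent, with covariances $(1\pm q)I/(2L)$. Let $\pi_2$ be the probability that both sets are good.

*Overlaps $x\le1/2$.* Here $|q|\le1/2$. The ratio of the joint density to the product density is

$$(1-q^2)^{-L/2}\exp\Big\{L\Big(\frac{q|\mathbf Y_+|^2}{1+q}-\frac{q|\mathbf Y_-|^2}{1-q}\Big)\Big\}.$$

Hence $\pi_2/\pi_1^2\le e^{L(q^2+A|q|)}$.

By Hoeffding's (1963) bound for sampling without replacement, the fraction of pairs with overlap $x$ is at most $e^{-aL\,\mathrm{kl}}$. Here $\mathrm{kl}$ is the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(1/m)$. Put $y=x-1/m$, so that $|q|\le2|y|$.

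We have $\inf_x\mathrm{kl}/y^2\to\infty$ as $m\to\infty$. Indeed, for any fixed $x_0>0$, we have $\mathrm{kl}''\ge1/x_0$ on $(0,x_0]$, and $\mathrm{kl}\ge x_0\log m-\log2$ beyond $x_0$. So $q^2\le a\,\mathrm{kl}/2$ for large $m$.

The variational formula for relative entropy gives $\mathrm{kl}\ge sy-(e^s-1-s)/m$ for all $s$. Taking $s=\pm4A/a$ yields

$$A|q|\le a\,\mathrm{kl}/2+O(A^2/m).$$

Under either hypothesis of the lemma, $A^2/m=o(\varepsilon)$. Each such overlap therefore contributes at most $e^{L\,o(\varepsilon)}$ to $\mathbb EZ^2/(\mathbb EZ)^2$.

*Overlaps $x=1-z>1/2$.* Here $q\ge0$ and $1-q\ge z$.

Shrink the ball about $t_0\mathbf f$ by a factor $\rho\le1$. This multiplies its volume by $\rho^L$, and it multiplies the density at corresponding points by at most $e^{L(1-\rho)(\sqrt\varepsilon+\varepsilon)}$. Since $\sqrt\varepsilon+\varepsilon\le1/2$, we obtain

$$\mathbb P\big(|\mathbf Y_S-t_0\mathbf f|^2\le\varepsilon-s\big)\le\pi_1e^{-Ls/(4\varepsilon)}\qquad(s\ge0).$$

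If both sets are good, then $|\mathbf Y_+-t_0\mathbf f|^2\le\varepsilon-|\mathbf Y_-|^2$. The density of $\mathbf Y_+$ is at most $((1+q)/2)^{-L/2}$ times that of $\mathbf Y_S$. Averaging over $\mathbf Y_-$ gives

$$\frac{\pi_2}{\pi_1}\le\Big[\frac{1+q}2\Big(1+\frac{1-q}{4\varepsilon}\Big)\Big]^{-L/2}\le\Big(1+\frac z{16\varepsilon}\Big)^{-L/2}.$$

A given $S$ has at most $(e^2m/z^2)^{zK}$ neighbors at this overlap. Since $\mathbb EZ\ge1$, their contribution to $\mathbb EZ^2/(\mathbb EZ)^2$ is at most $e^{L(H_1-H_2)}$, where

$$H_1=az\log\frac{e^2m}{z^2},\qquad H_2=\frac12\log\Big(1+\frac z{16\varepsilon}\Big).$$

The following bounds show that $H_1-H_2\le o(\varepsilon)$ throughout.

| Range of $z$ | Upper bound on $H_1$ | Lower bound on $H_2$ |
|---|---|---|
| $[0,\varepsilon^2]$ | $C\varepsilon^2\log m$ | $0$ |
| $[\varepsilon^2,\varepsilon]$ | $Cz\log m$ | $z/(64\varepsilon)$ |
| $[\varepsilon,m^{-a/2}]$ | $o(1)$ | $\frac12\log\frac{17}{16}$ |
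| $[m^{-a/2},1/2]$ | $\frac a2\log m+C$ | $\frac{3a}4\log m-C$ |

*Concentration.* Summing over the $K+1$ overlaps gives

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{e^{-L\zeta}}{K+1},\qquad 0\le\zeta=o(\varepsilon).$$

We boost this probability by concentration, a device due to Frieze (1990). The variable $Q=\min_S|\mathbf Y_S-t_0\mathbf f|$ is an $L^{-1/2}$-Lipschitz function of the Gaussian noise. Each of its tails at distance $s$ from the mean is thus at most $e^{-Ls^2/2}$. Comparison with the last display gives

$$\limsup_L\mathbb EQ\le\sqrt\varepsilon+\sqrt{2\zeta}=(1+o(1))\sqrt\varepsilon .$$

Since $Q=\mathbb EQ+o_{\mathbb P}(1)$, the lemma follows. ∎

### C.3. Proof of Theorem 3.4(ii) and (iii)

Take $\mathbf f=\mathbf v/|\mathbf v|$, which is independent of all the $\mathbf Y_S$. Select the set that minimizes $|\mathbf Y_S-t_0\mathbf f|$. Then

$$\mathbf w=(|\mathbf v|+\tau t_0)\mathbf f+\tau(\mathbf Y_S-t_0\mathbf f).$$

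Lemma C.1 with arbitrarily small $\eta$, together with (4), gives

$$D\le(1+o(1))\frac{V\tau^2}{(\sqrt V+\tau t_0)^2}\,e^{t_0^2-1-2R}.$$

For $t_0=0$, the right side is $(1+o(1))D_0$. For $a<1/2$ we may take $t_0=t$. Since $\sqrt V+\tau t=\tau/t$, the right side is then $(1+o(1))D_*$ by (12). This proves (ii).

As $\alpha^-\to\infty$, we have $\tau^2\to1/a$ and $e^{-2R}\sim(a/(e\alpha^-))^{2a}$, while $t$ tends to a limit in $(0,1)$. Thus $D_0\asymp D_*\asymp(\alpha^-)^{-2a}$, which is $o(1/\alpha^-)$ exactly when $a>1/2$. For $a<1/2$, the cost $D_*$ dominates $1/\alpha^-$, so the optimal effective size is asymptotic to $1/D_*$. This proves (iii). ∎
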